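# A Short Proof of Consistency and Loss Efficiency for the Prediction Divergence Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Prediction Divergence Criterion (PDC) chooses among nested regression models by penalizing the squared distance between consecutive fits. The main theorem of Guerrier and Victoria-Feser (2015) states that this choice is asymptotically loss efficient, and that it is consistent when the penalty diverges. In this paper, we derive both properties from one inequality written in Gram–Schmidt coordinates, without computing the distribution of the selected model. The theorem is false as printed, and we give a counterexample to each of its assertions. We therefore prove a corrected version and show that the correction loses nothing: in the original setting, our proof yields the printed statement for every sequence of designs and means for which that statement is true. The argument also gives a rate of convergence and allows the dimensions to grow with the sample size.

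## 1 Introduction

A model selection rule is usually judged in large samples by two standards. It is consistent if it finds the target model, and asymptotically loss efficient if its loss is equivalent to the loss of that model. For criteria built on the residual sum of squares, such as the $C_p$ of Mallows (1973), both properties are well understood (see e.g. Shao, 1997). Related work is reviewed in Appendix A.

Guerrier and Victoria-Feser (2015), hereafter GV, study a rule of a different kind. Let $y=\mu+\varepsilon$ be a Gaussian response in $\mathbb R^n$, let $\hat y_j$ be its least squares fit on the first $j$ of $K$ ordered covariates, and let $\hat\sigma^2$ estimate the error variance. Given a penalty $\lambda_n>0$, the PDC selects

$$\hat\jmath\in\operatorname*{argmin}_{0\le j\le K-1}\left\{\|\hat y_{j+1}-\hat y_j\|^2+\lambda_n\hat\sigma^2 j\right\}.\tag{1}$$

Write $p$ for the position of the last nonzero regression coefficient, and $L_n(j)=\|\mu-\hat y_j\|^2/n$. The rule is *consistent* if $\Pr(\hat\jmath=p)\to1$, and *loss efficient* if $L_n(\hat\jmath)/L_n(p)\to1$ in probability.

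Theorem 5 of GV assumes that $\hat\sigma^2$ is consistent and that $\lambda_np=O(\sqrt n)$. It asserts that (1) is loss efficient, and that it is consistent if $\lambda_n\to\infty$. Its proof rests on four lemmas and two intermediate theorems. These use Craig's theorem on quadratic forms, a normal approximation of noncentral $\chi^2$ variables, a summation over the underfitted models, and the limiting distribution of $\hat\jmath$.

In this paper, we replace all of these steps by the inequality which says that $\hat\jmath$ is a minimizer. Its left side has two terms. The first rules out underfitting and the second bounds the number of superfluous covariates. The loss is then controlled by Markov's inequality.

The printed statement cannot be proved, because both of its assertions can fail. Our version adds a signal condition, weaker than one that GV use implicitly, and a condition for efficiency that holds automatically when $\lambda_n\to\infty$. In GV's setting, both conditions are implied by the printed conclusion, so they exclude only cases in which that conclusion is false.

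Section 2 gives the counterexamples and Section 3 derives the inequality. Section 4 treats underfitting, overfitting, the main theorem (Theorem 3) and the necessity of its conditions. The whole proof of the main theorem consists of Section 3 and Appendices B.1 to B.3.

## 2 Two Illustrative Examples

Let $q_0,q_1,q_2,q_3$ be orthonormal vectors in $\mathbb R^n$, and let $\varepsilon\sim\mathcal N(0,I)$ with known variance. The variables $Z_j=q_j^T\varepsilon$ are independent and standard normal. Both examples satisfy all the hypotheses of GV's Theorem 5.

**Example 1 (efficiency fails).** Take $K=3$, covariates $x_i=\sqrt n\,q_{i-1}$, mean $\mu=x_1$ and $\lambda_n=2$. Then $p=1$, and the criterion at $j=0,1,2$ equals

$$(\sqrt n+Z_0)^2,\qquad Z_1^2+2,\qquad Z_2^2+4.$$

The event $\{|Z_0|\le1,\ |Z_1|>2,\ |Z_2|\le1\}$ has a fixed positive probability. On this event, for $n\ge16$, we have $\hat\jmath=2$ and

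$$L_n(\hat\jmath)/L_n(p)=1+Z_1^2/Z_0^2>5.$$

The last limit in GV's efficiency argument (their Appendix D.6) needs $nL_n(p)$ to diverge, whereas here $nL_n(p)=Z_0^2$. Their Remark H, which finds a limiting ratio of expected losses above one, already points to this difficulty.

**Example 2 (consistency fails).** Take $K=4$, $\lambda_n=\log n$ and

$$(x_1,x_2,x_3,x_4)=\sqrt n\,(q_0,\ q_1,\ q_2-q_1,\ q_3),\qquad \mu=x_1+x_2+x_3=\sqrt n\,(q_0+q_2).$$

Then $p=3$, and all the active covariates come first. The criterion at $j=0,1,2,3$ equals

$$(\sqrt n+Z_0)^2,\qquad Z_1^2+\lambda_n,\qquad(\sqrt n+Z_2)^2+2\lambda_n,\qquad Z_3^2+3\lambda_n.$$

Hence $\Pr(\hat\jmath=1)\to1$, and the loss ratio diverges. Lemma A-2 of GV claims that every step before the target changes the expected fit. Here the second step does not.

## 3 The Criterion in Orthogonal Coordinates

We work in the following setting.

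**Setting A:** *For each $n$, $y=\mu+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2I)$ and $0<\sigma^2<\infty$. The ordered covariates form a non-random $n\times K$ matrix $X$ of rank $K$. Write $\mu=X\beta+\delta$ with $X^T\delta=0$. The last nonzero entry of $\beta$ is in position $p$, where $1\le p\le K-1$. The quantities $K$, $p$ and $\beta$ may depend on $n$.*

**Remark A:** The setting of GV (their Setting A and Remark A) is the *fixed-dimensional case*, in which $K$ and $\beta$ are fixed and $X^TX/n$ tends to a positive definite matrix $M$. The full least squares estimator then converges to $\beta$, so $p$ is their $\jmath_0$. They assume $p<K$ just before their equation (11). We also allow growing dimensions, which they contemplate in their Remark C.

Let $q_0,\dots,q_{K-1}$ be the Gram–Schmidt orthonormalization of the columns of $X$, and put

$$\theta_j=\frac{q_j^T\mu}{\sigma},\qquad Z_j=\frac{q_j^T\varepsilon}{\sigma},\qquad s=\frac{\hat\sigma^2}{\sigma^2},\qquad b_n=\frac{\|\delta\|^2}{\sigma^2}.$$

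The $Z_j$ are independent and standard normal, and $\theta_j=0$ for $j\ge p$. Since $\hat y_j=\sigma\sum_{i<j}(\theta_i+Z_i)q_i$, the criterion in (1), divided by $\sigma^2$, is

$$c_j=(\theta_j+Z_j)^2+s\lambda_nj.\tag{2}$$

By Pythagoras' theorem,

$$nL_n(j)/\sigma^2=b_n+\sum_{i<j}Z_i^2\qquad(j\ge p).\tag{3}$$

Let $N_n=K-1-p$ be the number of candidates larger than the target. The relation $c_{\hat\jmath}\le c_{p+k}$ reads

$$\boxed{\;(\theta_{\hat\jmath}+Z_{\hat\jmath})^2+s\lambda_n(\hat\jmath-p)\le Z_{p+k}^2+s\lambda_nk\qquad(0\le k\le N_n).\;}\tag{4}$$

This holds however ties are broken, and whatever the dependence between $\hat\sigma^2$ and $y$.

## 4 Asymptotic Properties for the Linear Regression Model

The penalty is positive throughout. We use the following assumptions, the first two of which are those of GV.

(A.1) $s\to1$ in probability.

(A.2) $\lambda_np=O(\sqrt n)$.

(A.3) $\displaystyle g_n:=\min_{0\le j<p}\frac{\theta_j^2}{\sqrt{p-j}+\lambda_n(p-j)}\to\infty$.

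**Remark B:** Under (A.2), the denominators in (A.3) are $O(\sqrt n)$, because $p\le n$. Thus (A.3) holds as soon as

$$\min_{j<p}\theta_j^2/\sqrt n\to\infty.\tag{5}$$

The main theorem needs (A.2) for no other purpose. GV use more than (5): in their display (A-24), each $\theta_j^2$ with $j<p$ is taken to be of exact order $n$.

**Remark C:** In the fixed-dimensional case, write $M=G^TG$ with $G$ upper triangular with positive diagonal. Continuity of the Cholesky factor gives $\theta/\sqrt n\to G\beta/\sigma$. Hence (5) holds whenever the first $p$ entries of $G\beta$ are nonzero, that is, for all $(\beta_1,\dots,\beta_p)$ outside $p$ hyperplanes.

The results are stated in terms of

$$r_n=\min\left(N_n,\lambda_n^{-1/3}\right)\qquad\text{and}\qquad R_n=p+b_n\ge1.$$

By (3), $R_n$ is $n/\sigma^2$ times the risk of the target model. We write $A_n=O_P(a_n)$ when $\limsup_n\Pr(|A_n|>ta_n)\to0$ as $t\to\infty$.

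### 4.1 Underfitting

The first term of (4) shows that the rule does not stop too early. This is the corrected form of GV's Theorem 3, and it is proved in Appendix B.1.

**Theorem 1:** *In Setting A, (A.1) and (A.3) imply $\Pr(\hat\jmath<p)\to0$.*

### 4.2 Overfitting

The second term of (4), with $k=0$, gives $\hat\jmath-p\le Z_p^2/(s\lambda_n)$ when $s>0$. Together with $\hat\jmath-p\le N_n$, this already yields the next theorem if $K$ is bounded or $\lambda_n$ is bounded away from zero. Appendix B.2 covers all cases by a better choice of $k$.

**Theorem 2:** *In Setting A, (A.1) implies $\max(\hat\jmath-p,0)=O_P(r_n)$.*

**Remark D:** GV compare the limiting overfitting probabilities of the PDC and the $C_p$ numerically. Formula (2) gives a comparison for every $n$. Suppose $s\ge0$. Almost surely $\theta_{\hat\jmath}+Z_{\hat\jmath}\ne0$, so $c_{\hat\jmath}\le c_j$ implies $(\theta_j+Z_j)^2>s\lambda_n$ for all $j<\hat\jmath$. This says that $\|y-\hat y_j\|^2+\lambda_n\hat\sigma^2j$ is strictly decreasing on $\{0,\dots,\hat\jmath\}$. Thus the PDC almost surely selects a model no larger than the one selected by the $C_p$ with the same penalty and variance estimate.

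### 4.3 Consistency and Asymptotic Loss Efficiency

Theorems 1 and 2 combine with (3) to give the corrected form of GV's Theorem 5. The proof is in Appendix B.3.

**Theorem 3:** *In Setting A, (A.1) and (A.3) imply*

$$\frac{L_n(\hat\jmath)}{L_n(p)}=1+O_P\!\left(\frac{r_n}{R_n}\right).$$

*The rule is loss efficient if $r_n/R_n\to0$, and consistent if $r_n\to0$. In particular, it has both properties if $\lambda_n\to\infty$.*

For a constant penalty such as $\lambda_n=2$, the theorem gives efficiency whenever $p+b_n\to\infty$. This covers both a target of growing dimension and a misspecified model with $\|\delta\|\to\infty$.

### 4.4 Necessity of the Conditions

The last two results are not needed for Theorem 3. They show that it has all the strength the original statement can have, and they are proved in Appendices B.4 and B.5.

**Theorem 4:** *Under the assumptions of Theorem 3, the rule is consistent only if $r_n\to0$, and loss efficient only if $r_n/R_n\to0$.*

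A diverging penalty can satisfy (A.2) only when $p=o(\sqrt n)$. In this range, which contains the fixed-dimensional case, we can say exactly when the printed theorem holds.

**Corollary 1:** *Assume Setting A, (A.1) and $p=o(\sqrt n)$. For a given sequence of designs and means, the following are equivalent.*

*(a) The conclusion of GV's Theorem 5 holds: for every penalty satisfying (A.2), the rule is loss efficient, and it is consistent if $\lambda_n\to\infty$.*

*(b) Assumption (A.3) holds for $\lambda_n=\sqrt n/p$, and $N_n/R_n\to0$.*

*(c) Every penalty satisfying (A.2) satisfies (A.3) and $r_n/R_n\to0$.*

By (c), Theorem 3 proves the printed conclusion whenever it is true. In the fixed-dimensional case, (b) says that (5) holds and that either $K=p+1$ or $\|\delta\|\to\infty$.

# Appendices

## A Related Work

The PDC was developed in Guerrier (2013) and in GV, and we know of no proof of their theorem by a different route. GV already use the fact that the squared increments beyond the target are independent $\chi^2_1$ variables after scaling. The same structure underlies the classical analyses of the AIC and the $C_p$ (Shibata, 1976; Woodroofe, 1982).

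Our two tools are standard. The coordinates are the canonical form of the linear model (see e.g. Lehmann and Romano, 2005, Chapter 7). Inequality (4) is a "basic inequality" in the sense of M-estimation (see e.g. van de Geer, 2000). The failure of a bounded penalty in Example 1 parallels the behavior of the $C_p$ when there are several correct models of fixed dimension (Shao, 1997).

Rules close to (1) occur in other fields. Without its penalty, (1) is the quasi-optimality rule for inverse problems. Bauer and Reiß (2008) analyze that rule in Gaussian sequence coordinates by comparing each index with a reference index, and obtain average-case risk bounds. The singular value criterion of Bauer (2001) adds a penalty to the square of the first omitted singular value, and so has the same form as (2). Singular values decrease by construction, whereas the $|\theta_j|$ need not, which is why a condition such as (A.3) is required here.

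No result of these papers is used below.

## B Proofs

Under (A.1) we may assume that $1/2\le s\le2$. Indeed, resetting $s$ to $1$ when it falls outside this interval changes $\hat\jmath$ only on an event of vanishing probability. We write $m=\max(\hat\jmath-p,0)$ and $r=r_n$, and $Z$ denotes a standard normal variable.

### B.1 Proof of Theorem 1

Let $U=\max_{j<p}Z_j^2/\sqrt{p-j}$. Then $U=O_P(1)$, because $\mathbb E[U^3]\le\mathbb E[Z^6]\sum_{d\ge1}d^{-3/2}<\infty$. If $d=p-\hat\jmath\ge1$, then (4) with $k=0$ gives

$$\tfrac12\theta_{\hat\jmath}^2\le(\theta_{\hat\jmath}+Z_{\hat\jmath})^2+Z_{\hat\jmath}^2\le Z_p^2+2\lambda_nd+U\sqrt d.$$

Dividing by $\sqrt d+\lambda_nd$ yields $g_n/2\le Z_p^2+2+U$. The probability of this event tends to zero, since $g_n\to\infty$. □

### B.2 Proof of Theorem 2

If $r=0$, then $N_n=0$ and $m=0$. For $r>0$, let $W=r^2\min_{0\le k\le r}Z_{p+k}^2$.

We have $\Pr(|Z|>u)\le e^{-u/2}$ for all $u\ge0$. Indeed, the left side is at most $1-u/2$ on $[0,1]$ by convexity, and at most $e^{-u^2/2}$ for $u\ge1$. The minimum defining $W$ involves more than $r$ independent variables, so

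$$\Pr(W>t^2)\le\Pr(|Z|>t/r)^r\le e^{-t/2}\qquad(t>0).\tag{A-1}$$

Apply (4) with the $k$ attaining this minimum. As $\lambda_nk\le\lambda_nr\le r^{-2}$, we get

$$(\theta_{\hat\jmath}+Z_{\hat\jmath})^2+s\lambda_n(\hat\jmath-p)\le(W+2)/r^2.\tag{A-2}$$

If $r=N_n$, then $m\le r$ trivially. Otherwise $\lambda_n=r^{-3}$, and (A-2) gives $m\le2(W+2)r$. By (A-1), $m=O_P(r)$. □

### B.3 Proof of Theorem 3

By Theorem 1, $\hat\jmath=p+m$ with probability tending to one. If $r\to0$, the integer $m=O_P(r)$ vanishes with probability tending to one, which proves consistency.

When $\hat\jmath=p+m$, identity (3) gives

$$\frac{L_n(\hat\jmath)}{L_n(p)}=1+\frac TD,\qquad T=\sum_{0\le k<m}Z_{p+k}^2,\qquad D=b_n+\sum_{i<p}Z_i^2.\tag{A-3}$$

On the event $m\le tr$, $T$ is bounded by the sum of the first $\min(\lfloor tr\rfloor,N_n)$ squares $Z_{p+k}^2$, whose mean is at most $tr$. By Markov's inequality,

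$$\Pr(T>t^2r)\le\Pr(m>tr)+1/t,$$

so $T=O_P(r)$ by Theorem 2.

Next, $R_n/D\le\max\left(1,\,p/\sum_{i<p}Z_i^2\right)$. This is $O_P(1)$ uniformly in $p$, because $p/\chi_p^2$ is almost surely finite for each $p$ and tends to $1$ in probability as $p\to\infty$. Hence $T/D=O_P(r/R_n)$.

Finally, $\lambda_n\to\infty$ implies $r/R_n\le r\to0$. □

### B.4 Proof of Theorem 4

Suppose that $r\ge a>0$ along a subsequence, on which we now work. Then $N_n\ge1$ and $s\lambda_n\le2a^{-3}$. The event $\{Z_p^2>Z_{p+1}^2+2a^{-3}\}$ has a fixed positive probability, and on it $c_{p+1}<c_p$. With Theorem 1, this gives

$$\liminf_n\Pr\left(\hat\jmath>p,\ T>2a^{-3}\right)>0.\tag{A-4}$$

In particular, the rule is not consistent.

Now suppose that the rule is loss efficient but that $r\ge aR_n$ along a subsequence. Since $R_n\ge1$, (A-4) applies. Since $\mathbb E[D]=R_n$, efficiency and (A-3) give $T/r\to0$ in probability. This is compatible with (A-4) only if $r\to\infty$.

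On the event $m>r/10$, $T$ is at least the sum of the first $\lfloor r/10\rfloor$ squares $Z_{p+k}^2$. That sum divided by $r$ tends to $1/10$ in probability, so $\Pr(m>r/10)\to0$. Moreover, $\Pr(|Z|\le u)\le u$, and therefore

$$\Pr\left(\min_{0\le k\le r/10}|Z_{p+k}|\le\frac3r\right)\le\left(\frac r{10}+1\right)\frac3r\to0.3.$$

With probability at least $0.7-o(1)$, we thus have $\hat\jmath\ge p$ and $|Z_{\hat\jmath}|>3/r$. In that case (A-2) gives $W>7$. But (A-1) gives $\Pr(W>7)\le e^{-\sqrt7/2}<0.3$, a contradiction. □

### B.5 Proof of Corollary 1

Put $\ell_n=\sqrt n/p$, so that $\ell_n\to\infty$ and (A.2) means $\lambda_n=O(\ell_n)$. If (A.3) holds for $\ell_n$, it holds for every such penalty. As $r_n\le N_n$, (b) implies (c). Theorem 3 shows that (c) implies (a).

Assume (a), and suppose that (A.3) fails for $\ell_n$. Then there are a constant $C>0$ and, along a subsequence, non-random indices $j=j_n<p$ such that $\theta_j^2\le C\ell_n(p-j)$. The penalty $\lambda_n=6C\ell_n$ diverges and satisfies (A.2). For this penalty, (2) gives

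$$c_j-c_p\le2\theta_j^2+2Z_j^2-\tfrac12\lambda_n(p-j)\le2Z_j^2-C\ell_n.$$

The right side is negative with probability tending to one, which contradicts consistency.

Hence (A.3) holds for $\ell_n$, and so also for $\lambda_n=n^{-3}$. The latter penalty satisfies (A.2) and has $r_n=N_n$. By (a) the corresponding rule is loss efficient, and Theorem 4 gives $N_n/R_n\to0$. This proves (b). □
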